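\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{On the Approximation Ratio of the Lin-Kernighan Algorithm for Metric TSP:\\ A Constant Bound for a Suitable Choice Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\maketitle

\begin{abstract}
The Lin-Kernighan algorithm, as formulated by Korte and Vygen, has a backtracking depth $p_1$ and an infeasibility depth $p_2$, and it leaves open in which order candidate vertices are tried. For \textsc{Metric TSP} and fixed $k\geq 3$, Zhong proved an approximation ratio of $O(\sqrt[k]{n})$ for $k$-Opt and for Lin-Kernighan with $p_1\geq 2k-1$ and $p_2\geq 2k-4$. We give a polynomial-time rule for choosing candidates with which the Lin-Kernighan algorithm has a constant approximation ratio for \textsc{Metric TSP}, for all parameters and every initial tour. For arbitrary rules we prove Zhong's bound $O(\sqrt[k]{n})$ without the assumption on $p_2$. We also show that the rule matters: with the original parameters $p_1=5$, $p_2=2$ and any rule that picks among a bounded number of nearest candidates, the ratio is $\Theta(\sqrt[3]{n})$. Finally, for \textsc{Graph TSP} and fixed $k\geq 2$ we bound the ratio of $k$-Opt by $O((\log(n)/\log\log(n))^{\alpha_k})$, where $\alpha_k\leq 2$ and $\alpha_k\to 1$ as $k\to\infty$. The previous exponent was $\log_2(9)+\epsilon$.
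\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; Lin-Kernighan algorithm; $k$-Opt algorithm; local search; approximation ratio}

\section{Introduction}
The traveling salesman problem (TSP) asks for a shortest tour through $n$ vertices with given distances. In the \textsc{Metric TSP} these distances obey the triangle inequality, and a ratio slightly below $\frac32$ can be guaranteed in polynomial time \cite{KKO}. In practice, tours are usually computed by local search, whose known guarantees are far weaker. The $k$-Opt algorithm exchanges up to $k$ edges at a time for as long as this shortens the tour. Chandra, Karloff and Tovey \cite{CKT} bounded its ratio by $O(\sqrt n)$ from above and by $\Omega(\sqrt[2k]{n})$ from below. For $k=2$, Hougardy, Zaiser and Zhong \cite{HZZ} found the tight bound $\sqrt{n/2}$. In the Euclidean plane the ratio is $\Theta(\log(n)/\log\log(n))$ for every fixed $k\geq2$ \cite{BHZ}.

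The algorithm of Lin and Kernighan \cite{LK} builds an exchange of unbounded size by alternately deleting and adding edges, and it requires all partial gains to be positive. In the formulation of Korte and Vygen \cite{KV} it backtracks up to a depth $p_1$, and beyond a depth $p_2$ it accepts only deletions after which one added edge restores a tour. The original parameters are $p_1=5$ and $p_2=2$. The order in which candidates are tried is not prescribed. We call a method for determining it a \emph{choice rule}.

The closest earlier work is by Zhong \cite{Zhong}. For fixed $k\geq3$ he proved the upper bound $O(\sqrt[k]{n})$ for $k$-Opt, and also for Lin-Kernighan with $p_1\geq 2k-1$, $p_2\geq 2k-4$ and any choice rule. With $\ex(n,2k)$ denoting the largest size of an $n$-vertex graph of girth at least $2k$, he showed more generally that $\ex(n,2k)=O(n^\gamma)$ implies a ratio of $O(n^{1-1/\gamma})$. He gave a corresponding lower bound for $k$-Opt, which matches for $k=3,4,6$. It does not apply to Lin-Kernighan, which can improve $k$-optimal tours. To our knowledge, $O(\sqrt[3]{n})$ has been the best guarantee for the original parameters under any choice rule, and it was open whether it is attained.

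For the \textsc{Graph TSP}, where the distances are those of an unweighted graph, Zhong \cite{Zhong} placed the ratio of $k$-Opt between the powers $1$ and $\log_2(9)+\epsilon\approx 3.17$ of $\log(n)/\log\log(n)$. For the \textsc{(1,2)-TSP} he recently showed that it tends to $\frac{11}{10}$ as $k$ grows \cite{Zhong12}.

\medskip
\noindent\textbf{New results.}
Our main result replaces the polynomial upper bound for Lin-Kernighan by a constant. We specify the choice rule and change nothing else in the algorithm.

\begin{theorem}\label{intro constant}
There is a polynomial-time choice rule with which the Lin-Kernighan algorithm has approximation ratio at most $4400$ for \textsc{Metric TSP}, for all $p_1,p_2\geq 0$. From every initial tour this ratio is reached within $O(n\log(n))$ iterations and in polynomial time.
\end{theorem}

We have not optimized the constant. The rule is guided by a minimum spanning tree, so it is not meant to compete with constructive approximation algorithms. The point of the theorem is that no tour, however bad, traps the moves of Lin and Kernighan, and that a way out can be found without backtracking.

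For arbitrary choice rules we obtain Zhong's bound from a weaker hypothesis. An \emph{improving chain of depth $k$} is a special improving $k$-move. It is composed of $k-1$ linked 2-moves and all its partial gains are positive (Definition~\ref{def chain}). Searches composed of 2-moves are common in implementations \cite{ABCC}.

\begin{theorem}\label{intro upper}
Fix $k\geq 2$. For \textsc{Metric TSP}, a tour without an improving chain of depth at most $k$ is at most $O(\sqrt[k]{n})$ times as long as an optimal tour. In particular, the Lin-Kernighan algorithm with $p_1\geq 2k-1$ has approximation ratio $O(\sqrt[k]{n})$ for every $p_2\geq 0$ and every choice rule.
\end{theorem}

This contains the bound $O(\sqrt[k]{n})$ of \cite{Zhong} for both algorithms, though not its refinement in terms of $\ex(n,2k)$. For the original value $p_2=2$, the earlier guarantee was $O(\sqrt[3]{n})$ however large $p_1$ was chosen.

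Next we show that Theorem~\ref{intro constant} fails for the classical rules. Roughly, a rule is \emph{$q$-local} if it picks one of the $q$ nearest usable candidates (Definition~\ref{def local}). Let $\ex^{-1}(n,2k)$ be the least number of vertices on which a graph of girth at least $2k$ can have $n$ edges.

\begin{theorem}\label{intro lower}
Fix $k\geq 2$ and $q\geq1$, and let $p_1\leq 2k-1$ and $p_2\leq 2k-3$. With every $q$-local choice rule the Lin-Kernighan algorithm has approximation ratio $\Omega\bigl(n/\ex^{-1}(n,2k)\bigr)$ for \textsc{Metric TSP}.
\end{theorem}

\begin{corollary}\label{intro tight}
Let $k\in\{2,3,4,6\}$, $p_1=2k-1$ and $p_2\leq 2k-3$. For fixed $q$ and every $q$-local rule, the approximation ratio of the Lin-Kernighan algorithm for \textsc{Metric TSP} is $\Theta(\sqrt[k]{n})$. For the original parameters it is $\Theta(\sqrt[3]{n})$.
\end{corollary}

Our last result narrows the gap for \textsc{Graph TSP}.

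\begin{theorem}\label{intro graph}
For fixed $k\geq2$ the approximation ratio of $k$-Opt for \textsc{Graph TSP} is
$O\bigl(\bigl(\frac{\log(n)}{\log\log(n)}\bigr)^{\alpha}\bigr)$ with $\alpha=2$. If $k\geq 6b-8$ for an even integer $b\geq4$, this also holds with $\alpha=\log_b(3b-2)$.
\end{theorem}

The exponent is thus $1+O(1/\log(k))$, and by \cite{Zhong} it cannot be less than $1$.

\medskip
\noindent\textbf{Outline of the paper.}
After the preliminaries, Section~\ref{sec outline} explains the ideas behind the upper bounds. Section~\ref{sec lower} proves Theorem~\ref{intro lower}, Section~\ref{sec upper} proves Theorem~\ref{intro upper} and Section~\ref{sec constant} proves Theorem~\ref{intro constant}. These three sections are independent, and we compare their results in Section~\ref{sec compare}. Section~\ref{sec graph} treats \textsc{Graph TSP}.

\subsection{Preliminaries}
\subsubsection{TSP and the $k$-Opt Algorithm}
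An instance of \textsc{Metric TSP} consists of a set $V$ of $n\geq 3$ vertices and symmetric non-negative distances $c$ satisfying the triangle inequality. We identify tours and walks with their edge sets and write $\OPT$ for the optimal length. Any two vertices split a tour $H$ into two paths, so
\begin{equation}\label{half}
c(u,v)\leq \tfrac12 c(H)\qquad\text{for all }u,v\in V\text{ and all tours }H.
\end{equation}
In an oriented tour, $v^-$ and $v^+$ are the predecessor and successor of $v$. The edge $(v^-,v)$ has \emph{tail} $v^-$ and \emph{head} $v$. A \emph{$k$-move} passes to another tour by exchanging at most $k$ edges. The $k$-Opt algorithm ends at a \emph{$k$-optimal} tour, one that no $k$-move shortens. Approximation ratios refer to the worst instance with $n$ vertices and the worst initial tour.

\subsubsection{Lin-Kernighan Algorithm}
We follow Section 21.3 of \cite{KV}, the version on which \cite{Zhong} is based.\footnote{The pseudocode in \cite{Zhong} states the candidate set for odd $i$ differently, apparently by a misprint. Ours agrees with the verbal description given there.} The \emph{gain} of a walk $P_i=(x_0,\dots,x_i)$ is $g(P_i):=\sum_{j<i}(-1)^jc(x_j,x_{j+1})$, and $(P_i,x)$ denotes $P_i$ extended by $x$. An \emph{iteration} for the current tour $T$ sets $X_0:=V$, $i:=0$, $g^*:=0$ and repeats the following steps.
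\begin{enumerate}
\item If $X_i=\emptyset$ and $g^*>0$, replace $T$ by $T\triangle P^*$ and begin a new iteration. If $X_i=\emptyset$ and $g^*=0$, set $i:=\min\{i-1,p_1\}$; then output $T$ if $i<0$ and repeat this step otherwise.
\item Select $x_i\in X_i$ by the choice rule and remove it from $X_i$. If $i\geq 3$ is odd, $T\triangle(P_i,x_0)$ is a tour and $g(P_i,x_0)>g^*$, set $P^*:=(P_i,x_0)$ and $g^*:=g(P^*)$.
\item For odd $i$, let $X_{i+1}$ consist of all $x\notin\{x_0,x_i\}$ with $\{x_i,x\}\notin T\cup P_i$ and $g(P_i,x)>g^*$. For even $i$, let $X_{i+1}$ consist of all $x$ with $\{x_i,x\}\in T\setminus P_i$; if $i>p_2$, also require that $\{x,x_0\}\notin T\cup P_i$ and that $T\triangle(P_i,x,x_0)$ is a tour. Increase $i$ by one.
\end{enumerate}

\begin{definition}\label{def local}
A candidate in $X_i$ is \emph{extendable} if selecting it leads to $X_{i+1}\neq\emptyset$. A choice rule is \emph{$q$-local} if, for every even $i>p_1$, fewer than $q$ extendable candidates are strictly closer to $x_{i-1}$ than the selected one.
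\end{definition}

Taking a nearest candidate, or a nearest extendable one, is $1$-local. Any look-ahead among the five nearest extendable candidates, as in \cite{LK}, is $5$-local.

\subsubsection{Rotations and Chains}
Consider a Hamiltonian path directed from $x_0$ to its \emph{free end} $u$, and an edge $(w,w')$ on it with $w'\neq u$. The \emph{rotation} with \emph{pivot} $w$ adds $\{u,w\}$ and deletes $\{w,w'\}$, see \cite{LK,Posa}. It reverses the part of the path behind $w$, and $w'$ becomes the free end.

\begin{definition}\label{def chain}
Delete an edge $\{x_0,x_1\}$ from a tour $T$ and apply $m-1$ rotations, the $j$th of which has pivot $x_{2j}$ and new free end $x_{2j+1}$. The walk $(x_0,\dots,x_{2m-1})$ is a \emph{chain of depth $m$} if
\begin{itemize}
\item[(C1)] all deleted edges belong to $T$ and no added edge does, and
\item[(C2)] no pivot is $x_0$ and no new free end is $x_1$.
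\end{itemize}
Its \emph{margin} is the minimum of the \emph{partial gains} $g(P_{2j})$, $1\leq j<m$, and the \emph{closing gain} $g(P_{2m-1},x_0)$. The chain is \emph{improving} if its margin is positive.
\end{definition}

\begin{lemma}\label{chain found}
Let $p_1,p_2$ be arbitrary and suppose that the algorithm has just selected the vertices $x_0,\dots,x_i$ of a chain. Then $g^*$ is at least the margin of the chain, or the chain has a further vertex $x_{i+1}$ and $x_{i+1}\in X_{i+1}$.
\end{lemma}

\begin{proof}
By (C1) no edge is added twice or deleted twice. As $x_0$ is never a pivot, its second neighbor in $T$ remains the second vertex of the path and never becomes the free end. Together with (C2) this gives $\{x_{2j+1},x_0\}\notin T\cup P_{2j}$ for $j\geq1$, and adding this edge closes the path to a tour. So only the comparisons with $g^*$ in Steps 2 and 3 can fail, and they fail only if $g^*$ is at least the margin.
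\end{proof}

\subsubsection{Girth and Ex}
There are graphs with arbitrarily large girth and minimum degree \cite{ES}. Taking disjoint copies shows that $n/\ex^{-1}(n,2k)\to\infty$ for fixed $k$. Complete bipartite graphs, incidence graphs of projective planes and the graphs of Benson \cite{Benson} give
\begin{equation}\label{dense girth}
n/\ex^{-1}(n,2k)=\Omega(\sqrt[k]{n})\qquad\text{for }k\in\{2,3,4,6\}.
\end{equation}

\begin{lemma}[Lemma 3.3 in \cite{Zhong}]\label{eulerian}
Every graph $G$ has a connected Eulerian subgraph whose number of edges per vertex is at least $\frac{|E(G)|+1}{|V(G)|}-1$.
\end{lemma}

\section{Outline of the Analysis}\label{sec outline}

\subsection{Outline of the Upper Bounds for Metric TSP}
Any remaining tour edge can be deleted by a rotation, but the current path dictates which of its ends is the pivot. An improving exchange therefore need not be realizable with positive partial gains; see also \cite{FGI}. Both proofs keep control of the directions by using rotations in pairs. Such a pair cuts off the end of the path and inserts it into another edge, much like a move of Or \cite{Or}.

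For Theorem~\ref{intro upper} we take over the length classes and the contraction of the optimal tour from \cite{Zhong}. There, every short cycle of an auxiliary graph is turned into an improving move. We use only cycles whose edges appear on $T$ in a suitable order, and we find one by counting walks as in the Moore bound. Order-restricted counts of this kind are also used for spanners \cite{Bodwin}. A divide-and-conquer step, similar in spirit to \cite{FJKMV}, shows that enough walks exist.

For Theorem~\ref{intro constant} we cut a short reference tour $H$ into groups of constant size. Let $F$ consist of the edges by which $T$ first enters each group. We construct two kinds of chains. The first kind dissolves a loop that $T$ makes through the groups. If no such chain succeeds, then $c(T)$ is at most about $4c(F)+O(c(H))$. The second kind runs along the whole tour, breaks even on ordinary edges and saves the length of $F$. If it fails, then $c(F)$ is at most about $\frac18c(T)+O(c(H))$. Together these give $c(T)=O(c(H))$.

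\subsection{Outline of the Upper Bound for Graph TSP}
We replace the edges of $T$ by shortest paths. If $T$ is long, a typical vertex lies on many of these paths, so there are many routes that switch from one path to another. We prescribe the distances between switches in a recursive pattern. Local optimality then implies that a route is almost determined by its two ends, which bounds the number of routes.

\section{Lower Bound for Metric TSP}\label{sec lower}
We start from the instances of Chandra, Karloff and Tovey \cite{CKT}, in which the tour follows an Eulerian walk of a graph of high girth. At every vertex of that graph we add a set of nearby vertices among which a local rule uses up its gain.

\begin{lemma}\label{trap}
Let $k\geq2$, $p_1\leq 2k-1$ and $p_2\leq 2k-3$. Let $G$ be a connected Eulerian graph of girth at least $2k$ with $N$ vertices and $m\geq1$ edges, and let $n\geq\max\{4m,\,4N(40k+q+1)\}$. Then there is a \textsc{Metric TSP} instance with $n$ vertices and a tour $T$ with $c(T)\geq\frac{m}{280kN}\OPT$ that the Lin-Kernighan algorithm does not improve under any $q$-local rule.
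\end{lemma}

\begin{proof}
Put $L:=\frac{n}{40kN}$. In an Eulerian walk of $G$, replace each visit of a vertex $v$ by a path of new vertices. Its two ends are \emph{ports} and its other vertices are \emph{inner}. The paths belonging to $v$ form the \emph{cluster} of $v$. Distribute $n-2m\geq\frac n2$ inner vertices so that every cluster receives at least
\[
\frac{n}{2N}-1\geq\frac{n}{4N}+40k+q=10k(L+4)+q
\]
of them. The walk becomes a tour $T$. Its $m$ edges between clusters are called \emph{long}; they join ports.

For $u\neq v$ let $c'(u,v):=3$ if $\{u,v\}\in T$. Otherwise let $c'(u,v)$ be $4$ plus the number of ports among $u,v$. All these values lie in $[3,6]$, so $c'$ is a metric. We obtain the metric $c$ by adding $L$ times the distance of the two clusters in $G$. Then $c(T)\geq Lm$. Visiting the clusters along a doubled spanning tree of $G$ shows $\OPT\leq 2LN+6n\leq7n$, which gives the claimed ratio.

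We first show that a tour $T'$ containing all but at most $k$ long edges is not shorter than $T$. Clearly $c'(T')\geq c'(T)$. Let $R\subseteq E(G)$ correspond to the missing long edges. Let $A$ be the multiset obtained by replacing each edge of $T'\setminus T$ by a shortest path in $G$ between its clusters. We need $|A|\geq|R|$. Every vertex of $G$ has degrees of equal parity in $A$ and $R$, so the edges of odd total multiplicity form a graph with even degrees. If this graph has no edges, then $A$ contains $R$. Otherwise it has a cycle, and $|A|\geq2k-|R|\geq|R|$.

It remains to show that no walk generated by the algorithm contains more than $k$ long edges, since then $g^*$ stays zero. We prove by induction on $j\geq k$ that $x_{2j}$ is an inner vertex, so that the tour edge following it has length $3$.

We have $g(P_{2k-1})\leq k(L+3)$. By the induction hypothesis each later pair of edges has lowered the gain by at least $4-3=1$. Since $g(P_{2j-1})>0$, we get $j\leq k(L+4)$. Thus at most $10k(L+4)$ vertices are within two steps on $T$ of a vertex of $P_{2j-1}$. At least $q$ inner vertices of the cluster of $x_{2j-1}$ are not among them; call these \emph{fresh}.

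Suppose that a port is selected as $x_{2j}$. Every fresh vertex is strictly closer to $x_{2j-1}$ and is therefore a candidate too. As $2j-2>p_2$, the set $T\triangle P_{2j-1}$ is a Hamiltonian path from $x_0$ to $x_{2j-1}$. On this path a fresh vertex is followed by an unused tour edge, whose other end is neither on $P_{2j-1}$ nor adjacent to $x_0$ in $T$. So all fresh vertices are extendable, and the rule is not $q$-local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro lower}]
Take a graph of girth at least $2k$ with $\ex^{-1}(n,2k)$ vertices and keep $\lfloor n/4\rfloor$ of its $n$ edges. Lemma~\ref{eulerian} yields a graph $G$ with $m\leq n/4$ and $\frac mN\geq\frac{n}{4\ex^{-1}(n,2k)}-1$. For large $n$ this exceeds $40k+q+1$, so Lemma~\ref{trap} applies.
\end{proof}

\section{Upper Bound for Metric TSP and Arbitrary Rules}\label{sec upper}
Fix $k\geq2$ and put $h:=k-1$. Let $T$ be a tour without an improving chain of depth at most $k$, and scale the distances so that $\OPT=1$. Orient $T$ and order its edges as they are traversed from some starting vertex.

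\subsection{Construction of the Auxiliary Graph}
Let $\rho:=1-\frac1{2k}$ and fix $0<r\leq1$. Among the edges $e\in T$ with $\rho r<c(e)\leq r$ we greedily select at least one fifth such that no two selected edges share a vertex or are joined by an edge of $T$.

Cut the optimal tour, viewed as a circle, into $\lceil 2k/r\rceil$ arcs of length at most $\frac r{2k}$. The bipartite multigraph $G_r$ has a \emph{tail node} and a \emph{head node} for each arc. Every selected edge joins the tail node of the arc containing its tail to the head node of the arc containing its head.

\begin{definition}
A sequence $e_1,\dots,e_j$ of distinct selected edges is a \emph{zigzag} if $e_1<e_3<e_5<\cdots$ and every edge with even index is larger than its neighbors in the sequence.
\end{definition}

\begin{lemma}\label{zigzag}
The walk that traverses the edges of a zigzag in turn, forward for odd and backward for even indices, is a chain.
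\end{lemma}

\begin{proof}
We maintain the following property: after $e_{2i-1}$ has been deleted, the remaining tour edges larger than $e_{2i-1}$ lie on the path in decreasing order and are directed backward. It holds for $i=1$. Given the property, the rotation at the head of $e_{2i}$ deletes $e_{2i}$ and reverses the rest of the path, which contains $e_{2i+1}$. So the rotation at the tail of $e_{2i+1}$ deletes $e_{2i+1}$. It also reverses again the part that lay between $e_{2i}$ and $e_{2i+1}$, which restores the property. Conditions (C1) and (C2) follow from the way the edges were selected.
\end{proof}

\begin{lemma}\label{two walks}
Let $1\leq j\leq h$, and let $e_1,\dots,e_j$ and $e'_1,\dots,e'_j$ be walks in $G_r$ that start at the same tail node and end at the same node. Then $e_1,\dots,e_j,e'_j$ is not a zigzag. In particular, $G_r$ has no parallel edges.
\end{lemma}

\begin{proof}
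Otherwise Lemma~\ref{zigzag} gives a chain of depth $j+1\leq k$. Each of its $j$ added edges stays within one arc and has length at most $\frac r{2k}<\rho r$, so the partial gains are positive. Following the second walk back to its start bounds the closing edge by $(j-1)r+j\frac r{2k}$. The closing gain is therefore at least
\[
(j+1)\rho r-(j-1)r-2j\frac r{2k}\geq 2r-\frac r2-r>0,
\]
a contradiction. The last statement is the case $j=1$.
\end{proof}

\subsection{The Number of Edges of $G_r$}
Define the constants $M:=8h$, $\theta:=(4M)^{-h}$, $K:=8M/\theta$ and $C:=32hK$.

\begin{lemma}\label{few edges}
Every subgraph of $G_r$ with $N$ nodes has at most $CN^{1+1/h}$ edges.
\end{lemma}

\begin{proof}
Consider a counterexample with $N$ minimal, and let $m$ be its number of edges. Split its edges into $K$ consecutive intervals of the order, called \emph{slots}, of at most $\lceil m/K\rceil\leq 2m/K$ edges each. A slot is \emph{heavy} at a node $v$ if it contains at least $\deg(v)/M>0$ of the edges at $v$. An edge is heavy or \emph{light} at an end according to whether its slot is heavy there.

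Let slot $s$ be heavy at $N_s$ nodes, so that $\sum_sN_s\leq MN$. At most $M/\theta=K/8$ slots have $N_s>\theta N$, and they contain at most $m/4$ edges. By minimality, the number of edges in the other slots that are heavy at both ends is at most
\[
\sum_{s:\,N_s\leq\theta N}CN_s^{1+1/h}\leq C(\theta N)^{1/h}MN=\tfrac14CN^{1+1/h}<\tfrac m4 .
\]
Hence at least $m/2$ edges are light at some end. Reversing $T$ exchanges heads and tails and preserves the partition into slots. So we may assume that the set $E_h$ of edges that are light at their head node has size at least $m/4$.

Call a walk $e_1,\dots,e_h$ starting at a tail node \emph{admissible} if the following holds for all $j<h$. If $j$ is odd, so that $e_j$ and $e_{j+1}$ meet at a head node, then $e_{j+1}$ lies in a later slot than $e_j$. If $j$ is even, then both lie in the same slot and $e_{j+1}<e_j$. Every admissible walk is a zigzag.

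Let $\delta:=\lfloor\frac m{16hKN}\rfloor\geq\frac{m}{CN}$. For $j=h-1,\dots,1$, let $E_j$ consist of those edges of $E_{j+1}$ that, in position $j$, have at least $\delta$ admissible successors in $E_{j+1}$. For even $j$ we lose at most $\delta$ edges per tail node and slot. For odd $j$, consider at a head node $v$ the earliest slot in which an edge is lost. The set $E_{j+1}$ has fewer than $\deg(v)/M$ edges at $v$ in this slot and fewer than $\delta$ in later slots. In both cases the total loss is at most $\frac mM+KN\delta\leq\frac{3m}{16h}$. Thus $|E_1|\geq\frac m{16}$, and the number of admissible walks is at least
\[
\frac m{16}\left(\frac m{CN}\right)^{h-1}>\frac C{16}N^2>KN^2 .
\]

So two different admissible walks $e_1,\dots,e_h$ and $e'_1,\dots,e'_h$ agree in their first node, their last node and the slot of their last edge. Let $j$ be the last index with $e_j\neq e'_j$. After $j$ edges both walks are at the same node.

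If $j$ is even, $e_j$ and $e'_j$ lie in the same slot, which is later than the slots of all preceding edges. Name the walks so that $e'_j<e_j$. Then $e_1,\dots,e_j,e'_j$ is a zigzag.

If $j$ is odd, name the walks so that $e'_j>e_j$. Among $e_1,\dots,e_j$ only $e_{j-1}$ is larger than $e_j$, and $e'_j=e_{j-1}$ would make $e_{j-1}$ parallel to $e_j$. So again $e_1,\dots,e_j,e'_j$ is a zigzag. Both cases contradict Lemma~\ref{two walks}.
\end{proof}

\subsection{Bound on the Length of $T$}
\begin{proof}[Proof of Theorem~\ref{intro upper}]
The graph $G_r$ has $O(1/r)$ nodes. By Lemma~\ref{few edges}, the edges of $T$ with length in $(\rho r,r]$ have total length $O(r^{-1/h})$. Put $t:=n^{-h/k}$ and sum over all $r=\rho^l>t$ with $l\geq0$. This geometric sum is $O(t^{-1/h})=O(\sqrt[k]{n})$. The remaining edges have total length at most $nt=\sqrt[k]{n}$.

In the last iteration of the algorithm $g^*$ stays zero and all candidates up to depth $p_1$ are tried. If $p_1\geq2k-1$, Lemma~\ref{chain found} shows that the output has no improving chain of depth at most $k$.
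\end{proof}

\section{A Constant Upper Bound for Metric TSP}\label{sec constant}
We derive Theorem~\ref{intro constant} from the following statement.

\begin{theorem}\label{good chain}
Let $T$ and $H$ be tours of a \textsc{Metric TSP} instance with $c(T)>2200\,c(H)$. Then a chain for $T$ with margin at least $\eta:=\frac{c(T)}{1400n}$ can be computed in polynomial time.
\end{theorem}

Fix such tours, an orientation of $T$ and a \emph{root} $o\in V$. Order the vertices as $T$ visits them, with $o$ first. We write $\ell(v):=c(v^-,v)$ and $\ell(U):=\sum_{v\in U}\ell(v)$.

\subsection{From Insertion Plans to Chains}
Let $B=\{b_1<\dots<b_m\}$ be a nonempty subset of $V\setminus\{o\}$. Put $a_i:=b_i^-$ and $a_{m+1}:=a_1$. Deleting the edges $(a_i,b_i)$ splits $T$ into \emph{segments} $S_1,\dots,S_m$, where $S_i$ runs from $b_i$ to $a_{i+1}$. The root lies in $S_m$. We want to insert each $S_i$ with $i<m$ into an edge $(z_i^-,z_i)$ of another segment.

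\begin{definition}
A \emph{plan} consists of such a set $B$ and distinct \emph{hosts} $z_1,\dots,z_{m-1}\in V\setminus B$ with the following properties, where $\phi(i)$ is the index of the segment containing $z_i$.
\begin{itemize}
\item[(P1)] The map $\phi$ is the parent map of a tree on $\{1,\dots,m\}$ with root $m$.
\item[(P2)] Every host is \emph{late}, i.e.\ $z_i>b_{i+1}$, or \emph{padded}, i.e.\ $z_i^-,z_i^+\notin B$.
\end{itemize}
The \emph{price} $\pi_i$ is $c(b_i,z_i)+c(z_i,a_{i+1})+\eta$, increased by $\ell(z_i)$ if $z_i$ is not late. The \emph{start} of the plan is the largest $p\in\{1,\dots,m\}$ minimizing $\sum_{i<p}(\ell(b_i)-\pi_i)$. Its \emph{value} is
\[
\sum_{i=p}^m\ell(b_i)-\sum_{i=p}^{m-1}\pi_i-c(b_m,a_p).
\]
\end{definition}

Starting at a minimum of the partial sums is an idea from \cite{LK}. It gives
\begin{equation}\label{start}
\sum_{i<p}(\ell(b_i)-\pi_i)\leq0\qquad\text{and}\qquad\sum_{i=p}^j(\ell(b_i)-\pi_i)\geq0\quad\text{for }p\leq j<m.
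\end{equation}

\begin{lemma}\label{plan}
A plan of value at least $\eta$ can be turned in polynomial time into a chain of margin at least $\eta$.
\end{lemma}

\begin{proof}
Discarding $b_i$ and $z_i$ for $i<p$ merges $S_1,\dots,S_{p-1}$ into $S_m$. This preserves (P1), (P2), the remaining prices and the value. So we may assume $p=1$.

Let $Q_1$ be the path from $x_0:=a_1$ to $x_1:=b_1$ obtained by deleting $\{a_1,b_1\}$. We construct Hamiltonian paths $Q_2,\dots,Q_m$ with the following invariants, which hold for $Q_1$.
\begin{itemize}
\item[(I1)] $Q_i$ is a concatenation of subpaths $R_m,R_{m-1},\dots,R_i$. Here $R_j$ runs from $a_{j+1}$ to $b_j$, and its vertices are those of $S_j$ and of some segments whose indices are descendants of $j$.
\item[(I2)] $Q_i$ contains all edges of the segments except $\{z_j^-,z_j\}$ for $j<i$. Those belonging to $S_i,\dots,S_m$ are directed backward.
\end{itemize}

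\emph{Round $i$.} Let $i<m$. As $z_i\notin B$, the edge $\{z_i^-,z_i\}$ belongs to $S_{\phi(i)}$, and so it lies in some $R_j$. By (P1), $\phi(i)$ is neither $i$ nor a descendant of $i$. Hence $j>i$. Let $(w,w')$ be this edge as directed by $Q_i$. The rotations with pivots $w$ and $a_{i+1}$ act as follows:
\begin{align*}
Q_i={}&(a_1,\dots,w,\ w',\dots,b_{i+1},\ a_{i+1},\dots,b_i)\\
\to{}&(a_1,\dots,w,\ b_i,\dots,a_{i+1},\ b_{i+1},\dots,w')\\
\to{}&(a_1,\dots,w,\ b_i,\dots,a_{i+1},\ w',\dots,b_{i+1})=:Q_{i+1}.
\end{align*}
If $w'=b_{i+1}$, the last two paths coincide and we omit the second rotation. In either case $R_i$ is reversed and inserted into $R_j$, and the rest keeps its direction. Since $\phi(i)$ is $j$ or a descendant of $j$, the invariants persist.

\emph{The result is a chain.} The vertex $z_i^-$ is none of $a_1,\dots,a_m$, because $z_i\notin B$. Both alternatives in (P2) imply $z_i\notin\{a_1,a_i\}$ and $z_i^-\neq b_1$. Thus $w,w'\notin\{a_1,a_i,b_1\}$. As also $a_{i+1}\neq a_1$ and $b_{i+1}\neq b_1$, condition (C2) holds.

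The deleted edges belong to $T$. The added edges join $S_i$ to $w$ or $w'$, and the only tour edges leaving $S_i$ lead to $a_i$ and $b_{i+1}$. We have excluded $a_i$. Moreover $w\neq b_{i+1}$, since $b_{i+1}$ is the last vertex of $R_{i+1}$. If $w'=b_{i+1}$, no edge is added at $w'$ in this round. This proves (C1).

\emph{The gains.} For either direction of the host edge, the triangle inequality gives
\[
c(b_i,w)-c(w,w')+c(w',a_{i+1})\leq c(b_i,z_i)+c(z_i,a_{i+1})\leq\pi_i-\eta .
\]
Also $c(b_i,w)\leq\pi_i-\eta$. Indeed, for a late host we have $\phi(i)>i$ and hence $w=z_i$ by (I2), while for any other host the price includes $\ell(z_i)$.

Let $g_i$ be the gain when $Q_i$ is reached, so $g_1=\ell(b_1)$. The partial gains in round $i$ are at least $g_i-\pi_i+\eta$, and $g_{i+1}\geq g_i-\pi_i+\ell(b_{i+1})$. The latter also holds if the second rotation is omitted, as then $c(w',a_{i+1})=\ell(b_{i+1})$. By induction and \eqref{start} we get $g_i-\pi_i\geq0$, so all partial gains are at least $\eta$. The closing gain $g_m-c(b_m,a_1)$ is at least the value of the plan.
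\end{proof}

\subsection{Plans from Loops}
By \eqref{half} we have $c(T)\leq\frac n2c(H)$, and so $n>4400$. We can therefore cut the path $H-o$ into subpaths with between $112$ and $115$ vertices. Their vertex sets are the \emph{groups}. With $A$ ranging over the groups,
\begin{equation}\label{groups}
\sum_A\diam(A)\leq c(H)\qquad\text{and}\qquad\Delta:=\sum_A|A|\diam(A)\leq115\,c(H).
\end{equation}
Let $F$ be the set of edges of $T$ whose head is the first vertex of a group in our order. Let $F'$ be the set of edges whose tail is the last vertex of a group. Reversing the orientation of $T$ exchanges $F$ and $F'$.

\begin{lemma}\label{loops}
If $c(T)>4c(F')+5\Delta+3n\eta$, we can compute a plan of value at least $\eta$ in polynomial time.
\end{lemma}

\begin{proof}
We decompose $T$ by loop erasure, treating $\{o\}$ as an extra group of diameter zero. Starting at $o$, push the edges of $T$ on a stack. Whenever the head of the new edge is in the same group as the tail of an edge on the stack, possibly the new edge itself, remove that edge and all edges above it. They form a \emph{loop}.

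The last edge empties the stack, so the loops partition $T$. The edges of a loop appear in the order of $T$ and have their tails in distinct groups. The head of each is in the same group as the tail of the cyclically next one. For a loop $Z$ let $d(Z)$ be the sum of the diameters of these groups. Then $\sum_Zd(Z)=\Delta$, so some loop satisfies
\begin{equation}\label{good loop}
c(Z)>4c(Z\cap F')+5d(Z)+3|Z|\eta .
\end{equation}

Let $B$ be the set of heads of the edges in $Z\setminus F'$. It is nonempty by \eqref{good loop}, and $o\notin B$ because the edge entering $o$ is in $F'$. For $i<m$ let $z_i$ be the last vertex in the group of $a_{i+1}$. These hosts are distinct. Since $(a_{i+1},b_{i+1})\notin F'$, we have $z_i>a_{i+1}$. The only edge of $Z$ with its head in this group is the one preceding $(a_{i+1},b_{i+1})$ in $Z$, and its head is at most $a_{i+1}$. Hence $z_i\notin B$ and $z_i>b_{i+1}$. All hosts are late, so $\phi(i)>i$ and we have a plan.

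For $1\leq i\leq m$, consider the edges of $Z\cap F'$ between $(a_i,b_i)$ and the cyclically next edge of $Z\setminus F'$. Let $\sigma_i$ be the sum of their lengths, of the diameters of the groups of their tails, and of the diameter of the group of $a_{i+1}$. Then $b_i$ is within distance $\sigma_i$ of every vertex in the group of $a_{i+1}$. It follows that
\[
\sum_{i\leq m}\sigma_i=c(Z\cap F')+d(Z),\qquad
\sum_{i<m}\pi_i\leq c(Z\cap F')+2d(Z)+|Z|\eta,
\]
and $c(b_m,a_p)\leq\sigma_m+\sum_{i<p}(\ell(b_i)+\sigma_i)$. By \eqref{start} we have $\sum_{i<p}\ell(b_i)\leq\sum_{i<p}\pi_i$. So the value is at least
\begin{align*}
\ell(B)-2\sum_{i<p}\ell(b_i)-\sum_{i=p}^{m-1}\pi_i-\sum_{i\leq m}\sigma_i
&\geq c(Z\setminus F')-2\sum_{i<m}\pi_i-\sum_{i\leq m}\sigma_i\\
&\geq c(Z)-4c(Z\cap F')-5d(Z)-2|Z|\eta .
\end{align*}
By \eqref{good loop} this exceeds $\eta$.
\end{proof}

\subsection{A Plan along the Whole Tour}
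\begin{lemma}\label{global}
If $c(F)>\frac18c(T)+\Delta+8c(H)+n\eta$, we can compute a plan of value at least $\eta$ in polynomial time.
\end{lemma}

\begin{proof}
\emph{Reserving padded hosts.} Let $\mu(v):=2\ell(v^-)+3\ell(v)+2\ell(v^+)$. These numbers sum to $7c(T)$. Let $Y$ consist of $o$ and two vertices of smallest $\mu$ from every group, and let $D:=\bigcup_{y\in Y}\{y^-,y,y^+\}$. Using \eqref{half} for the root, we get
\begin{equation}\label{frozen}
2\ell(D)+\ell(Y)\leq\sum_{y\in Y}\mu(y)\leq\frac2{112}\cdot7c(T)+\frac72c(H)=\frac18c(T)+\frac72c(H).
\end{equation}

\emph{Choice of $B$.} Consider a group $A\not\subseteq D$ and write $A\setminus D=\{v_1<\dots<v_r\}$. Split $v_2,\dots,v_r$ into two classes by the parity of the index. Put $v_1$ and a class of larger total $\ell$ into $B$. Since $|D|<n$, the set $B$ is nonempty. It avoids $D$, so all vertices of $Y$ are padded.

Within $A\setminus D$, the vertices in $B$ outweigh the others by at least $\ell(v_1)$. The first vertex of any group is either its $v_1$ or lies in $D$. Therefore
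\begin{equation}\label{surplus}
\ell(B)-\ell(V\setminus B)\geq c(F)-2\ell(D).
\end{equation}

\emph{Preliminary hosts.} Write $A\cap B=\{u_1<\dots<u_s\}$, where $s\leq1+|A|/2$. For $j\leq s-2$, exactly one vertex of $A\setminus D$ lies strictly between $u_{j+1}$ and $u_{j+2}$. We make it the host of $u_j$. It is late, because $u_{j+1}\in B$ lies between $u_j$ and it. The remaining at most two vertices of $A\cap B$ get distinct hosts in $A\cap Y$. We ignore the host of $b_m$. Now (P2) holds, and by \eqref{groups} we have $\sum_{i<m}c(b_i,z_i)\leq\frac12\Delta+c(H)$.

\emph{Removing cycles.} The map $\phi$ may have cycles. Each of them contains an index $i$ with $\phi(i)\leq i$. Its host is not late and thus lies in $Y$. Choose one such index from every cycle. Number them $i_1,\dots,i_t$ so that their hosts $y_1,\dots,y_t$ appear in this order along $H-o$, and put $y_{t+1}:=o$. For $1\leq j\leq t$ replace the host $y_j$ of $i_j$ by $y_{j+1}$.

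The hosts remain distinct and (P2) is preserved. The segment containing $y_j$ was on the $j$th cycle, and $o$ lies in $S_m$. So every index that formerly led into the $j$th cycle now leads through $i_j,i_{j+1},\dots,i_t$ to $m$. Hence (P1) holds. As $\sum_jc(y_j,y_{j+1})\leq c(H)$, we now have $\sum_{i<m}c(b_i,z_i)\leq\frac12\Delta+2c(H)$.

\emph{The value.} We have $c(z_i,a_{i+1})\leq c(b_i,z_i)+c(S_i)$, the segments have total length $\ell(V\setminus B)$, and all hosts that are not late lie in $Y$. Thus
\[
\sum_{i<m}\pi_i\leq\Delta+4c(H)+\ell(V\setminus B)+\ell(Y)+(n-1)\eta .
\]
By \eqref{start} and \eqref{half} the value is at least $\ell(B)-\sum_{i<m}\pi_i-\frac12c(H)$. With \eqref{frozen} and \eqref{surplus} this is at least
\[
c(F)-\tfrac18c(T)-\Delta-8c(H)-(n-1)\eta>\eta .\qedhere
\]
\end{proof}

\subsection{Analyzing the Approximation Ratio}
\begin{proof}[Proof of Theorem~\ref{good chain}]
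Apply Lemma~\ref{global} to $T$ and Lemma~\ref{loops} to $T$ with the opposite orientation. If either gives a plan, Lemma~\ref{plan} gives the chain. Otherwise both hypotheses fail, and
\[
c(T)\leq4c(F)+5\Delta+3n\eta\leq\tfrac12c(T)+9\Delta+32c(H)+7n\eta .
\]
By \eqref{groups} and the definition of $\eta$ this means $c(T)\leq2134\,c(H)+\frac1{100}c(T)$, which contradicts $c(T)>2200\,c(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro constant}]
Let $H$ be a tour obtained by shortcutting a doubled minimum spanning tree, so $c(H)\leq2\,\OPT$. If $c(T)>2200\,c(H)$ at the beginning of an iteration, the rule computes the chain of Theorem~\ref{good chain} and selects its vertices for as long as they are candidates. In all other situations it selects any candidate.

By Lemma~\ref{chain found}, such an iteration reaches $g^*\geq\frac{c(T)}{1400n}$ without backtracking. It ends at the first empty candidate set, after $O(n)$ selections. So the algorithm does not stop while $c(T)>2200\,c(H)$, and until then every iteration takes polynomial time and multiplies the length by at most $1-\frac1{1400n}$. The initial length is at most $\frac n2\OPT$ by \eqref{half}. Hence $c(T)\leq2200\,c(H)\leq4400\,\OPT$ holds after at most $\lceil1400n\ln(n)\rceil$ iterations.
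\end{proof}

\section{Comparing the Lower and Upper Bounds}\label{sec compare}
Corollary~\ref{intro tight} follows from Theorems~\ref{intro upper} and~\ref{intro lower} together with \eqref{dense girth}. The lower bound also shows that any rule with a constant ratio, such as ours, must sometimes pass over a constant fraction of all vertices.

\begin{corollary}
Fix $p_1$ and $p_2$, and let $q(n)=o(n)$. If a choice rule is $q(n)$-local on instances with $n$ vertices, then the approximation ratio of the Lin-Kernighan algorithm with this rule for \textsc{Metric TSP} tends to infinity.
\end{corollary}

\begin{proof}
Choose $k$ with $p_1\leq2k-1$ and $p_2\leq2k-3$. By Lemma~\ref{eulerian} there are connected Eulerian graphs of girth at least $2k$ with $m/N$ arbitrarily large. For each of them the hypothesis of Lemma~\ref{trap} holds for all large $n$.
\end{proof}

\section{Upper Bound for Graph TSP}\label{sec graph}
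Let $c$ be the distance in a connected unweighted graph $G$ on $V$, and let $T$ be an oriented $k$-optimal tour of length $fn$. As $\OPT\geq n$, it suffices to bound $f$. We may assume that $f$ exceeds any given constant. Let either $b=2$, or let $b\geq4$ be even with $k\geq6b-8$. Put $\beta:=3b-2$ and $\alpha:=\log_b(\beta)>1$. For $b=2$ this gives $\alpha=2$.

Replace every edge of $T$ by a fixed shortest path. We obtain a closed walk $W$ with $fn$ \emph{steps}. Fix a starting point of $W$. The $n-1$ steps that reach a new vertex for the first time form a spanning tree of $G$; we call them \emph{tree steps}. Let $L=\beta^j$ be the largest power of $\beta$ not exceeding $f/4$. Cut each fixed path into pieces of $L$ steps and a shorter remainder. The pieces of $L$ steps without a tree step are called \emph{blocks}. Together they have at least $fn-2nL\geq fn/2$ steps.

Part (a) of the next lemma is essentially Lemma 7.4 of \cite{Zhong}.

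\begin{lemma}\label{matching}
Let $I_1,\dots,I_r$ be subpaths of blocks that have positive length and share no step of $W$, and consider a perfect matching of their $2r$ ends. Suppose that (a) $r=2$ and the matching joins tail to tail and head to head, or that (b) $3r-2\leq k$. Then the matching has length at least $\sum_sc(I_s)$.
\end{lemma}

\begin{proof}
(a) If both subpaths lie on the same shortest path, say $I_1$ first, their tails are at least $c(I_1)$ apart and their heads at least $c(I_2)$. Otherwise they belong to different edges $(u,v)$ and $(u',v')$ of $T$. A shorter matching would give $c(u,u')+c(v,v')<c(u,v)+c(u',v')$ and hence an improving 2-move.

(b) Suppose that the matching is shorter. Mark the $n$ positions of $W$ at which the fixed paths begin. Removing the steps of $I_1,\dots,I_r$ leaves $r$ subwalks, possibly without steps, which contain all marks and all tree steps. Joining their ends by shortest paths according to the matching gives at most $r$ closed walks of total length less than $c(T)$.

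The subwalks contain a spanning tree. So as long as there are several closed walks, two subwalks in different closed walks meet at a vertex of $G$. Cut both there and splice the two closed walks; a mark at a cut goes to either side. We end with one closed walk containing at most $r+2(r-1)$ subwalks of $W$. Visiting the marks in its order gives a tour shorter than $T$. The marks on each subwalk form a subpath of $T$ that this tour retains. So it arises by a $(3r-2)$-move, a contradiction.
\end{proof}

A \emph{state} is a pair $(I,t)$ of a block $I$ and an integer $0\leq t<L$. It is \emph{located} at the vertex reached after $t$ steps of $I$. The set $S$ of states satisfies $fn/2\leq|S|\leq fn\leq n^2$. As blocks are paths, the states located at one vertex lie in different blocks.

\begin{definition}
A \emph{switch} passes from a state to any state with the same location, possibly itself. For $0\leq i<j$, the \emph{$i$-jump} passes from $(I,t)$ to $(I,t+\beta^i)$ if $\lfloor t/\beta^i\rfloor$ is even, and to $(I,t-\beta^i)$ otherwise. Its \emph{residue} is $t\bmod2\beta^i$. A \emph{$0$-route} is a switch. An \emph{$(i+1)$-route} consists of $b$ successive $i$-routes linked by $b-1$ many $i$-jumps, which form a \emph{family}. A route is \emph{regular} if within each of its families, on all levels, the jumps use different blocks.
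\end{definition}

Since $\beta$ is even, $2\beta^i$ divides $L$ and the $i$-jump is a permutation of $S$. A $j$-route alternates between $K:=b^j$ switches and $K-1$ jumps. The total length $\lambda_i$ of the jumps of an $i$-route satisfies $\lambda_0=0$ and $\lambda_{i+1}=b\lambda_i+(b-1)\beta^i$. By induction, $\lambda_i<\beta^i/2$.

\begin{lemma}\label{many routes}
There are at least $\frac12|S|(f/8)^K$ regular $j$-routes.
\end{lemma}

\begin{proof}
Generate a $j$-route by choosing the first state and every switch uniformly at random. Switches and jumps preserve the uniform distribution on $S$. So if $d_s$ is the number of options at the $s$th switch, the expectation of $1/d_s$ is at most $n/|S|\leq2/f$.

The block of a jump is chosen by the preceding switch, and fewer than $b$ of its options violate regularity. Hence the route is irregular with probability at most $2bK/f$. This is at most $\frac14$ for large $f$, since $K\leq f^{1/\alpha}$. By Markov's inequality, the mean of the numbers $1/d_s$ exceeds $8/f$ with probability at most $\frac14$. The remaining routes have total probability at least $\frac12$. By the inequality of arithmetic and geometric means, each of them has probability $|S|^{-1}\prod_sd_s^{-1}\leq|S|^{-1}(8/f)^K$.
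\end{proof}

For every position of a family in a $j$-route, color the blocks independently and uniformly with $1,\dots,b-1$. Call a $j$-route \emph{sorted} if in every family the $s$th jump uses a block of color $s$, for all $s$. A regular route is sorted with probability $(b-1)^{-(K-1)}$. So we can fix colorings with at least $\frac12|S|(f/(8b))^K$ sorted routes.

\begin{lemma}\label{few routes}
A sorted $j$-route is determined by its first state, its last state and the residues of its jumps.
\end{lemma}

\begin{proof}
Take two sorted routes with the same residues. We show by induction on the level that subroutes in the same position coincide if their first and last states do. For $0$-routes this is clear. For $(i+1)$-routes it suffices to show that the $b-1$ linking jumps agree.

Linking jumps with different indices lie in different blocks because of their colors. Two with the same index have the same residue. So they have the same direction, and they are either equal or share no step of $W$.

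Suppose that the jumps differ for some index, and take a maximal interval of $u\geq1$ consecutive such indices. The two routes pass through a common state one $i$-route before these jumps and again one $i$-route after them. The $2(u+1)$ many $i$-routes between these two states therefore give a matching of the ends of the $2u$ jumps. Its length is at most $2(u+1)\lambda_i<2u\beta^i$, which is less than the total length of the jumps. For $b=2$ we have $u=1$ and this contradicts Lemma~\ref{matching}(a). Otherwise $3\cdot2u-2\leq6b-8\leq k$ and it contradicts Lemma~\ref{matching}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro graph}]
A $j$-route has at most $K/2^i$ many $i$-jumps. So the residues can be chosen in at most $\prod_{i\geq0}(2\beta^i)^{K/2^i}=(2\beta)^{2K}$ ways. Lemma~\ref{few routes} gives
\[
\frac12|S|\left(\frac f{8b}\right)^K\leq|S|^2(2\beta)^{2K},\qquad\text{and hence}\qquad\left(\frac f{32b\beta^2}\right)^K\leq2n^2 .
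\]
Since $K=L^{1/\alpha}\geq(f/(4\beta))^{1/\alpha}$, the number $y:=f^{1/\alpha}$ satisfies $y\log(y)=O(\log(n))$. Thus $y=O(\log(n)/\log\log(n))$, as claimed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABCC} D. Applegate, R. Bixby, V. Chv\'atal, and W. Cook. Finding tours in the TSP. Report 99885, Research Institute for Discrete Mathematics, University of Bonn, 1999.

\bibitem{Benson} C. T. Benson. Minimal regular graphs of girths eight and twelve. \emph{Canadian Journal of Mathematics}, 18:1091--1094, 1966.

\bibitem{Bodwin} G. Bodwin. An alternate proof of near-optimal light spanners. In \emph{SOSA 2024}, pages 39--55. arXiv:2305.18647.

\bibitem{BHZ} U. A. Brodowsky, S. Hougardy, and X. Zhong. The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem. \emph{SIAM Journal on Computing}, 52, 2023. arXiv:2109.00069.

\bibitem{CKT} B. Chandra, H. Karloff, and C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. \emph{SIAM Journal on Computing}, 28:1998--2029, 1999.

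\bibitem{ES} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{FGI} B. Funke, T. Gr\"unert, and S. Irnich. A note on single alternating cycle neighborhoods for the TSP. \emph{Journal of Heuristics}, 11:135--146, 2005.

\bibitem{FJKMV} Z. F\"uredi, T. Jiang, A. Kostochka, D. Mubayi, and J. Verstra\"ete. Partitioning ordered hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 177, 2021.

\bibitem{HZZ} S. Hougardy, F. Zaiser, and X. Zhong. The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem. \emph{Operations Research Letters}, 48:401--404, 2020.

\bibitem{KKO} A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. In \emph{STOC 2021}, pages 32--45.

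\bibitem{KV} B. Korte and J. Vygen. \emph{Combinatorial Optimization: Theory and Algorithms}. Springer, 4th edition, 2008.

\bibitem{LK} S. Lin and B. W. Kernighan. An effective heuristic algorithm for the traveling-salesman problem. \emph{Operations Research}, 21:498--516, 1973.

\bibitem{Or} I. Or. \emph{Traveling Salesman-Type Combinatorial Problems and Their Relation to the Logistics of Regional Blood Banking}. PhD thesis, Northwestern University, 1976.

\bibitem{Posa} L. P\'osa. Hamiltonian circuits in random graphs. \emph{Discrete Mathematics}, 14:359--364, 1976.

\bibitem{Zhong} X. Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755. Extended abstract in \emph{ESA 2020}, LIPIcs 173, pages 83:1--83:13.

\bibitem{Zhong12} X. Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.
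\end{thebibliography}
\end{document}
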